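# Tensor Transformation Layers with Sample-Specific Loadings: A Smaller Core Error under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for tensor data often predict a response from the Tucker core of a noisy feature tensor. The error bound of Wen, Chen and Chen (2024) for such networks includes the cost of denoising the whole tensor. Pooling reduces this cost when all samples share their loadings, but is unavailable when the loadings change from sample to sample. We construct a bias-corrected core and prove an oracle inequality in which any set of modes may have arbitrary sample-specific loadings. We assume Gaussian feature noise of known variance, sub-Gaussian response noise, and a bounded Lipschitz regression function that is invariant under rotations of the sample-specific modes. The core error depends on the two largest sample-specific dimensions through their geometric mean. For sufficiently nondegenerate cores, it has the same order as with known loadings. We prove matching lower bounds outside an explicit transition window, for bounded ranks and, in order at least three, for comparable ranks of any size.

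## 1 Introduction

Multiway features arise in graph learning when node embeddings, convolution layers and topological summaries are stacked. The Tensor Transformation Layer (TTL) of Wen, Chen and Chen [1] processes them through a Tucker decomposition. Consider features of size $D_1\times\cdots\times D_M$ and Tucker rank $(R_1,\dots,R_M)$, and put $D=\prod_mD_m$ and $R=\prod_mR_m$. For a network of width $W$ and depth $L$, the main theorem of [1] bounds the in-sample and out-of-sample squared errors, with probability at least $1-3e^{-t}$, by a constant times

$$
\delta_{opt}+\delta_{apr}+\frac{(W^2L^2+WLR)\log(WLR)\log n}{n}+\frac{\sigma^2}{D}\sum_{m=1}^MD_mR_m+\frac tn. \tag{1}
$$

The fourth term is the core error. It counts the entries of the loading matrices, and it does not decrease with $n$.

Loadings common to all samples can be learned by pooling. For graphs, this is a strong assumption. The feature tensors of [1] include a mode indexed by nodes, and the nodes of different graphs need not correspond. A new graph then brings a new loading matrix, about which the training data may say nothing.

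We show that the core error can still be much smaller than in (1). Prediction needs only the core up to rotation, and this can be estimated far more accurately than the loadings.

Under the assumptions of Section 2, which include Gaussian feature noise of known variance, our contributions are the following. (1) We prove an oracle inequality for any combination of shared and sample-specific modes, with no condition on the law of the core. Its core error is at most of the order in (1) whenever $R\le\sum_mD_mR_m$, and can be smaller by a power of the dimensions. (2) We prove that both branches of the new core error are optimal for bounded ranks, and for comparable ranks when $M\ge3$. (3) For strong, nondegenerate cores, we attain the known-loading rate with a core estimator that uses only matrix decompositions.

### 1.1 Related Work

**Regression on Latent Factors.** Fan and Gu [2] prove an oracle inequality for ReLU networks applied to estimated vector factors. We follow their strategy of composing a good network with an unknown linear map. The closest tensor results are those of Zhou, Han and Yu [3] and Chen, Li, Zheng and Pei [4]. Bing, He and Wang [5] study kernel regression on predicted factors. The factor models in these papers have common loadings. In that special case our rate $\sigma^2R/D$ is of the kind already obtained in [2]. Our contribution concerns loadings that cannot be pooled.

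**Estimation from One Noisy Tensor.** The core error in (1) corresponds to the denoising rate of Zhang and Xia [6]. For a vector, estimating the core up to rotation amounts to estimating a norm [7]. For a matrix it amounts to estimating singular values, whose bias and detection threshold are classical [8]. Cai and Zhang [9] show that one singular subspace can be recoverable when the other is not. A higher-order core is generally not determined by the singular values of its unfoldings, so these results do not settle our problem. Our correction starts from the cross reconstruction formula used by Zhang [10] and debiases the Gram matrices of its factors. We also use Gaussian data splitting [11] and the second-moment method for spiked tensors [12].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The mode-$m$ unfolding of $\mathcal A$ is $\mathcal A_{(m)}$. A *frame* is a matrix with orthonormal columns. The pseudoinverse of $F$ is $F^+$, and the positive part of a symmetric matrix $H$ is $H_+$. All maximizers are chosen measurably.

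**Problem Setting.** Let $M\ge2$, $R_m\le D_m$ and $R_m^2\le R$. These inequalities hold for every Tucker rank. We observe $n\ge2$ independent copies of

$$
\mathcal X=\mathcal C\times_1U_1\cdots\times_MU_M+\mathcal E,\qquad y=m^*(\mathcal C)+\varepsilon,
$$

where $U_m=\sqrt{D_m}\,O_m$ and $O_m$ is a $D_m\times R_m$ frame. The ranks and an integer $0\le k\le M$ are given. The theorem in [1] leaves its regularity conditions implicit. Ours are as follows.

* **(A1)** The frames $O_{k+1},\dots,O_M$ are fixed and unknown. The tuple $(\mathcal C,O_1,\dots,O_k)$ has an arbitrary unknown law.
* **(A2)** The tensor $\mathcal E$ is independent of this tuple and has independent $N(0,\sigma^2)$ entries. The value $\sigma\in(0,\bar\sigma]$ is known.
* **(A3)** For every real $u$, $\mathbb E[e^{u\varepsilon}\mid\mathcal C,O_1,\dots,O_k,\mathcal E]\le e^{v^2u^2/2}$.
* **(A4)** The function $m^*$ is bounded by $B\ge1$ and is $\kappa$-Lipschitz for

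$$
d(\mathcal A,\mathcal A')=\min_{\Omega_1,\dots,\Omega_k\ \text{orthogonal}}\|\mathcal A-\mathcal A'\times_{m\le k}\Omega_m\|.
$$

We call modes $1,\dots,k$ *free* and the others *shared*. Condition (A4) combines ordinary Lipschitz continuity with invariance under rotations of the free modes. Such rotations can be absorbed into the loadings, so invariance says that the regression function does not depend on the chosen factorization. For $k=0$, no invariance is required.

**Complexity Parameters.** Order the free modes so that $D_1R_1\ge\dots\ge D_kR_k$. Define

$$
\tau^2=\frac{\sigma^2}{D},\qquad a=D_1R_1,\qquad b=R+\sum_{m=2}^kD_mR_m,\qquad \Delta=b+\sqrt{ab}.
$$

The nondegeneracy of a core is measured by

$$
\lambda(\mathcal A)=\min_{m\le k}s_{R_m}(\mathcal A_{(m)}),
$$

where $s_j(\cdot)$ is the $j$th singular value. This function is 1-Lipschitz for $d$. When $k=0$, set $a=0$ and $\lambda=\infty$.

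## 3 Methodology: TTL with a Bias-Corrected Core

The method pools the shared modes, computes a pilot decomposition of each sample, and corrects its core. A network is then fitted to the corrected cores.

### 3.1 Shared-Mode Projection

For each feature tensor, draw independent tensors $\mathcal G_0,\mathcal G_1,\mathcal G_2$ with the law of $\mathcal E$. Let $\bar{\mathcal G}$ be their average, and put

$$
\mathcal X^{(j)}=\mathcal X+\sqrt3(\mathcal G_j-\bar{\mathcal G}).
$$

The three copies have the same signal. Their noises are uncorrelated, hence independent, with variance $3\sigma^2$.

For $m>k$, concatenate the mode-$m$ unfoldings of $\mathcal X_i^{(0)}$ over $i\le n_1=\lfloor n/2\rfloor$. Let $\hat O_m$ contain the $R_m$ leading left singular vectors. For every training or test tensor, form

$$
\mathcal Y=\frac{\mathcal X^{(1)}\times_{m>k}\hat O_m^\top}{\sqrt3\sigma},\qquad
\mathcal Y'=\frac{\mathcal X^{(2)}\times_{m>k}\hat O_m^\top}{\sqrt3\sigma}.
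$$

If $k=0$, take $\hat{\mathcal A}=\mathcal Y$ and skip the next two steps.

### 3.2 Pilot Core

Choose $D_m\times R_m$ frames $V_1,\dots,V_k$ maximizing $\|\mathcal Y\times_{m\le k}V_m^\top\|$. In the mode-1 unfolding of this fitted core, replace each singular value $s$ by

$$
\sqrt{(s^2-D_1+R_1)_+}.
$$

Call the resulting tensor $\mathcal A^\circ$.

### 3.3 Core Correction

Projection onto estimated loadings discards part of the signal. We estimate the Gram matrices of the discarded parts from the independent copy $\mathcal Y'$. Complete $V_m$ to an orthogonal matrix $[V_m,V_{m\perp}]$, and put

$$
\mathcal T=\mathcal Y'\times_{m\le k}V_m^\top,\qquad
Y_m=V_{m\perp}^\top\big(\mathcal Y'\times_{l\le k,\,l\ne m}V_l^\top\big)_{(m)},
$$

$$
H_m=I+(\mathcal T_{(m)}^+)^\top\big[Y_m^\top Y_m-(D_m-R_m)I\big]\mathcal T_{(m)}^+,\qquad
\mathcal A^\bullet=\mathcal T\times_{m\le k}(H_m)_+^{1/2}.
$$

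Take $\hat{\mathcal A}=\mathcal A^\bullet$ if $d(\mathcal A^\bullet,\mathcal A^\circ)\le\lambda(\mathcal A^\circ)/2$. Otherwise take $\hat{\mathcal A}=\mathcal A^\circ$. This rule has no tuning parameter.

### 3.4 Provable Benefits of the Corrected Core

**Definition 3.1 (Network class).** The class $\mathcal F$ consists of the ReLU networks on $\mathbb R^R$ with $L$ hidden layers of width $W$ and output truncated to $[-B,B]$. There are $P$ unrestricted real parameters. Each bias and each first-layer weight is a separate parameter. The other weights are fixed polynomials, of degree at most $2M+1$, in the remaining parameters.

This allows factorized hidden layers. Fully connected networks have $P\lesssim W^2L+WR$.

The estimated core is $\hat{\mathcal C}=\sqrt3\tau\hat{\mathcal A}$. The predictor is $\hat m(\mathcal X)=\hat f(\hat{\mathcal C})$, where $\hat f\in\mathcal F$ minimizes $n^{-1}\sum_i(y_i-f(\hat{\mathcal C}_i))^2$ up to an error $\delta_{opt}$. Expectations over a test point include its auxiliary Gaussian noise.

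**Theorem 3.2 (Oracle inequality).** Assume (A1)–(A4). There are constants $K=K(M)\ge1$ and $C=C(M,B,\kappa,v,\bar\sigma)$ such that, for all $n\ge2$ and $t>0$, with probability at least $1-e^{-t}$,

$$
\frac1n\sum_{i=1}^n|\hat m(\mathcal X_i)-m^*(\mathcal C_i)|^2+\mathbb E_{\rm test}|\hat m(\mathcal X)-m^*(\mathcal C)|^2
\le C\Big(\delta_{opt}+\delta_{apr}+\delta_{sto}+\delta_{cor}+\frac tn\Big).
$$

The approximation and stochastic errors are

$$
\delta_{apr}=\inf_{f\in\mathcal F}\sup_{\mathcal K}|f-m^*|^2,\qquad \delta_{sto}=\frac{PL\log n}{n},
$$

where $\mathcal K$ is the set of cores within $d$-distance 1 of the support of $\mathcal C$. The core error is $\delta_{cor}=\mathbb E[1\wedge\psi(\lambda(\mathcal C))]$, with

$$
\psi(\lambda)=
\begin{cases}
\tau^2\Delta,&\lambda^2\le K\tau^2\Delta,\\[2pt]
\tau^2R\,\big(1+\tau^2D_1/\lambda^2\big),&\lambda^2>K\tau^2\Delta.
\end{cases}
$$

Since $RD_1\le ab$, the function $\psi$ is nonincreasing. Hence, for every law of the core,

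$$
\delta_{cor}\le\frac{\sigma^2}{D}\big(b+\sqrt{ab}\big)\le\frac{3\sigma^2}{2D}\Big(R+\sum_{m\le k}D_mR_m\Big).
$$

If $\lambda(\mathcal C)^2>\tau^2\max(K\Delta,D_1)$ almost surely, then $\delta_{cor}\le2\sigma^2R/D$. For comparison, projecting onto the true loadings estimates the core with mean squared error $\sigma^2R/D$.

The stochastic term also drops the factor $\log(WLR)$ from (1). This smaller gain is a direct application of the counting argument in [13].

**Theorem 3.3 (Lower bound).** Put $r=\max_mR_m$. Suppose either that $r\le\rho$, or that $M\ge3$ and $r\le\rho\min_mR_m$. There are $c,c_0>0$, depending only on $M$ and $\rho$, with the following property. For $k\ge1$ and any $\sigma,\lambda_0>0$, there is a model satisfying (A1)–(A4), with $B=\kappa=1$ and $\lambda(\mathcal C)\ge\lambda_0$ almost surely, in which every predictor obeys

$$
\mathbb E_{\rm test}|\hat m(\mathcal X)-m^*(\mathcal C)|^2\ge c
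\begin{cases}
1\wedge\tau^2\Delta,&\lambda_0^2\le c_0\tau^2\Delta/r,\\[2pt]
1\wedge\big[\tau^2R(1+\tau^2D_1/\lambda_0^2)\big],&\lambda_0^2>c_0\tau^2\Delta/r.
\end{cases}
$$

This holds even if the model is known to the predictor. For $k=0$, the first bound holds for every $\lambda_0$.

Thus $\psi$ is optimal, for these ranks, outside the window $c_0\Delta/r<\lambda_0^2/\tau^2\le K\Delta$. The theorem also shows that the term $\sigma^2R/D$, which is absent from (1), is necessary when the ranks grow.

The pilot and the selection rule involve nonconvex optimization. For strong cores, both can be avoided.

**Corollary 3.4 (Spectral implementation).** Assume (A1)–(A4), $k\ge1$, and $\lambda(\mathcal C)\ge\lambda_0$ almost surely, where $0<\lambda_0\le1$. Suppose that

$$
\sigma^2R_m(D_m+\sqrt D)\le c(M)\lambda_0^2D\qquad(m\le k)
$$

for a sufficiently small constant $c(M)$. Let $V_m$ contain the $R_m$ leading left singular vectors of $\mathcal Y_{(m)}$, and always take $\hat{\mathcal A}=\mathcal A^\bullet$. Then Theorem 3.2 holds with $\delta_{cor}=\sigma^2R/D$ and a constant depending also on $\lambda_0$.

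## 4 Comparison of Rates

Take bounded ranks and $\sigma=1$. The core term in (1) has order $\max_mD_m/D$. Over arbitrary laws of the core, the optimal order is $1/D$ with no free mode, $\sqrt{D_1}/D$ with one, and $\sqrt{D_1D_2}/D$ with two or more.

In the table, $K'$ is a sufficiently large constant. Every entry in the last two columns has a matching lower bound.

| Shape | Free modes | Core term in (1) | Arbitrary cores | $\lambda(\mathcal C)\ge K'/p$ |
|---|---|---|---|---|
| $p\times p\times p$ | 0 | $p^{-2}$ | $p^{-3}$ | $p^{-3}$ |
| $p\times p\times p$ | 1 | $p^{-2}$ | $p^{-5/2}$ | $p^{-3}$ |
| $p\times p\times p$ | 2 or 3 | $p^{-2}$ | $p^{-2}$ | $p^{-3}$ |
| $p^2\times p\times p$ | 3 | $p^{-2}$ | $p^{-5/2}$ | $p^{-4}$ |

In the third row, (1) cannot be improved over arbitrary cores. However, increasing $\lambda_0$ by a constant factor across the transition reduces the optimal error by a factor of order $p$.

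Some knowledge of the noise is needed for the worst-case gains. A tensor whose only nonzero mode-1 fiber is $N(0,\sigma^2I)$ can be read as sub-Gaussian noise around zero. It can equally be read as a noiseless rank-one signal with $\mathbb E\|\mathcal C\|^2=\sigma^2D_1/D$.

## 5 Conclusion

Under Gaussian noise of known variance, a TTL need not pay for estimating all its loadings, even when they change with every sample. We determined the optimal core error for the ranks covered by Theorem 3.3, outside the transition window. The behavior inside that window, other noise laws, and efficient computation for weak cores are not resolved here. We make no optimality claim for the approximation and stochastic terms.

## Appendix A. Estimating One Core

In this appendix $k\ge1$, and $\mathcal Y,\mathcal Y'$ are independent observations of a fixed tensor $\mathcal A\times_{m\le k}O_m$ in standard Gaussian noise. Constants depend only on $M$. Write

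$$
\lambda=\lambda(\mathcal A),\qquad \nu=1+D_1/\lambda^2,\qquad \alpha_m=s_{R_m}(V_m^\top O_m).
$$

**Proposition A.1.** There is $K_0\ge1$ such that $\mathbb E\,d^2(\hat{\mathcal A},\mathcal A)\lesssim R\nu$ whenever $\lambda^2>K_0\Delta$. For every $\mathcal A$, we have $\mathbb E\,d^2(\hat{\mathcal A},\mathcal A)\lesssim\Delta$.

We use the following standard *net bound*. Consider a multilinear form on $j$ normed spaces of total dimension $N$. Its supremum over the unit balls is at most twice its maximum over a fixed set of at most $(4j+1)^N$ points. To see this, take a $1/(2j)$-net of each ball and replace the arguments one at a time.

### A.1 The Pilot

**Lemma A.2.** There is a nonnegative random variable $\eta$, determined by $\mathcal Y$ and the signal, such that

$$
\mathbb P\{\eta>C_1(\Delta+u+\sqrt{au})\}\le2e^{-u}\quad(u>0),\qquad d^2(\mathcal A^\circ,\mathcal A)\lesssim\eta.
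$$

If $\lambda>0$ and $\eta\le\lambda^2/28$, then $\alpha_1^{-2}\le4\nu$ and $\alpha_m\ge1/2$ for $2\le m\le k$.

*Proof.* Write $Y=\mathcal Y_{(1)}=O_1\Theta+Z$, where $\Theta=(\mathcal A\times_{m=2}^kO_m)_{(1)}$. Put

$$
Z_0=O_1^\top Z,\qquad N=Z^\top(I-O_1O_1^\top)Z-(D_1-R_1)I.
$$

Then

$$
Y^\top Y-(D_1-R_1)I=(\Theta+Z_0)^\top(\Theta+Z_0)+N. \tag{2}
$$

*Noise bounds.* Let $\zeta$ be the supremum of $\langle Z_0,F\rangle$ over mode-1 unfoldings $F$ of tensors with norm at most 1 and mode-$m$ rank at most $2R_m$ for $2\le m\le k$. Such a tensor is a core of norm at most 1 multiplied by matrices of operator norm at most 1. The total dimension of these arguments is $O(b)$. The net bound and the Gaussian tail give $\zeta^2\lesssim b+u$ with probability at least $1-e^{-u}$.

Next consider matrices

$$
\Psi=(V_2'\otimes\cdots\otimes V_k'\otimes I)G, \tag{3}
$$

where $V_m'$ is $D_m\times R_m$, $G$ is $(R/R_1)\times R_1$, and all factors have operator norm at most 1. Let $\omega=\sup_{\Psi,\Psi'}\operatorname{tr}(\Psi^\top N\Psi')$. This is the supremum of a multilinear form of total dimension $2b$.

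Each fixed value is a centered Gaussian quadratic form, whose matrix has operator norm at most 1 and squared Frobenius norm at most $D_1R_1=a$. By Bernstein's inequality it is $O(\sqrt{ax}+x)$ with probability at least $1-e^{-x}$. Hence $\omega\lesssim\sqrt{a(b+u)}+b+u$ with probability at least $1-e^{-u}$. Set $\eta=\zeta^2+\omega$.

*The fitted row space.* Rotating $V_1$ does not affect the conclusions. We may therefore take its columns to be the leading left singular vectors of $Y(V_2\otimes\cdots\otimes V_k\otimes I)$. Use the corresponding right singular vectors as $G$ in (3), together with $V_2,\dots,V_k$, to define a frame $\hat\Psi$. Then $Y\hat\Psi=V_1S$ with $S$ diagonal.

The matrix $\hat\Psi$ maximizes $\|Y\Psi\|$ over all matrices (3) whose factors are frames. Since $R_1^2\le R$, one such matrix $\Psi_*$ satisfies $\Theta\Psi_*\Psi_*^\top=\Theta$.

Let $\Theta_\perp=\Theta(I-\hat\Psi\hat\Psi^\top)$. Its mode ranks are at most $2R_m$, and $\|Z_0\hat\Psi\|\le\zeta$. Expanding $\|Y\hat\Psi\|^2\ge\|Y\Psi_*\|^2$ by (2) gives

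$$
\|\Theta_\perp\|^2\le2\zeta\|\Theta_\perp\|+\zeta^2+2\omega,
\qquad\text{so}\qquad \|\Theta_\perp\|^2\le6\eta. \tag{4}
$$

For the square matrix $F=(\Theta+Z_0)\hat\Psi$, it follows that

$$
\|F\hat\Psi^\top-\Theta\|^2\le7\eta. \tag{5}
$$

*Shrinkage.* By (2),

$$
S^2-(D_1-R_1)I=F^\top F+\hat\Psi^\top N\hat\Psi.
$$

By duality, the last term has nuclear norm at most $\omega$. The negative part of the left side therefore has trace at most $\omega$. Thus $S^\circ=(S^2-(D_1-R_1)I)_+^{1/2}$ satisfies $\|(S^\circ)^2-F^\top F\|_*\le2\omega$.

The Powers–Størmer inequality [14] states that $\|H^{1/2}-H'^{1/2}\|^2\le\|H-H'\|_*$ for positive semidefinite $H,H'$. It gives an orthogonal $\Omega_1$ with $\|S^\circ-\Omega_1F\|^2\le2\omega$. Since $S^\circ\hat\Psi^\top$ unfolds $\mathcal A^\circ\times_{m=2}^kV_m$, (5) yields

$$
\|\mathcal A^\circ\times_{m=2}^kV_m-\mathcal A\times_1\Omega_1\times_{m=2}^kO_m\|^2\lesssim\eta. \tag{6}
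$$

*The other modes.* For $2\le m\le k$, the tensor unfolded by $\Theta\hat\Psi\hat\Psi^\top$ has its mode-$m$ fibers in the range of $V_m$. Hence (4) implies

$$
\|(I-V_mV_m^\top)O_m\mathcal A_{(m)}\|^2\le6\eta. \tag{7}
$$

Take the polar decomposition $V_m^\top O_m=\Omega_mH$. Since $I-H\preceq I-H^2$,

$$
\|(O_m-V_m\Omega_m)\mathcal A_{(m)}\|^2=2\operatorname{tr}\big(\mathcal A_{(m)}^\top(I-H)\mathcal A_{(m)}\big)\le12\eta.
$$

Replacing each $O_m$ in (6) by $V_m\Omega_m$ proves $d^2(\mathcal A^\circ,\mathcal A)\lesssim\eta$.

Finally, suppose $\eta\le\lambda^2/28$. Inequality (7) gives $(1-\alpha_m^2)\lambda^2\le6\eta$, so $\alpha_m\ge1/2$ for $m\ge2$. Inequality (5) gives $s_{R_1}(F)\ge\lambda/2$. For every unit vector $x$,

$$
\|Sx\|^2\le\|Fx\|^2+D_1+\eta\le4\nu\|Fx\|^2.
$$

Since $O_1^\top V_1S=F$ is invertible, $\alpha_1^{-2}\le4\nu$. ∎

**Lemma A.3.** Let $Y=\Theta+Z$ be $p\times q$, with standard Gaussian $Z$ and $\operatorname{rank}\Theta\le j\le p\wedge q$. Let $\Pi$ project onto the $j$ leading left singular vectors of $Y$. With probability at least $1-2e^{-u}$,

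$$
\|(I-\Pi)\Theta\|^2\lesssim pj+u+\sqrt{qj(pj+u)}.
$$

*Proof.* Apply (4) to $Y^\top$, with one free mode and a $j\times p$ core. Here $a=qj$ and $b=pj$. Of the inequalities $R_m^2\le R$, the proof of (4) used only the first, which now reads $j\le p$. ∎

### A.2 The Correction

**Lemma A.4.** Fix any frames $V_m$ with $\alpha=\prod_{m\le k}\alpha_m>0$. If $\lambda>0$, then

$$
\mathbb E\big[d^2(\mathcal A^\bullet,\mathcal A)\wedge\lambda^2\big]\lesssim\frac{R}{\alpha^2}+\frac{R}{\lambda^2}\sum_{m\le k}D_m\Big(\frac{\alpha_m}{\alpha}\Big)^4.
$$

*Proof.* Put $Q_m=V_m^\top O_m$. Then $\mathcal T=\mathcal A\times_{m\le k}Q_m+\mathcal Z_0$, with $\mathcal Z_0$ standard Gaussian. Define

$$
\tilde{\mathcal A}=\mathcal T\times_{m\le k}Q_m^{-1},\qquad \xi_0=\|\mathcal Z_0\|/\alpha.
$$

We have $\|\tilde{\mathcal A}-\mathcal A\|\le\xi_0$ and $\mathbb E\xi_0^2=R/\alpha^2$. Suppose for now that $\xi_0\le\lambda/2$. Then every matrix $N$ with $R_m$ columns satisfies

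$$
\|N\|\le2\|N\tilde{\mathcal A}_{(m)}\|/\lambda. \tag{8}
$$

*Expansion of $H_m$.* Fix $m\le k$. Let $\Lambda$ be the Kronecker product of the $Q_l$, $l\ne m$, with identities in the shared modes. Put

$$
F=\tilde{\mathcal A}_{(m)}\Lambda^\top,\qquad G=V_{m\perp}^\top O_m,\qquad \beta_m=\alpha_m/\alpha.
$$

Then $\mathcal T_{(m)}^+=F^+Q_m^{-1}$ and $Q_m^\top Q_m+G^\top G=I$. The matrix $F^+\tilde{\mathcal A}_{(m)}=F^+F\Lambda^{-\top}$ has rank $R_m$ and operator norm at most $\beta_m$. With (8), this gives

$$
\|F^+\tilde{\mathcal A}_{(m)}\|^2\le R_m\beta_m^2,\qquad \|F^+\|^2\le4R_m\beta_m^2/\lambda^2. \tag{9}
$$

We have $Y_m=G\mathcal A_{(m)}\Lambda^\top+Z$, where $Z$ is standard Gaussian, has $q=D_m-R_m$ rows, and is independent of $\mathcal Z_0$. Consequently,

$$
Y_mF^+=G+E+ZF^+,\qquad E=-GQ_m^{-1}(\mathcal Z_0)_{(m)}F^+.
$$

Here $\|E\tilde{\mathcal A}_{(m)}\|\le\xi_0$, so $\|E\|\le1$ by (8). Substitution into the definition of $H_m$ gives the exact identity $Q_m^\top H_mQ_m=I+N_m+N_m^\top$, where

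$$
N_m=(G+\tfrac12E)^\top E+(G+E)^\top ZF^++\tfrac12(F^+)^\top(Z^\top Z-qI)F^+.
$$

Put $\xi_m=\|N_m\tilde{\mathcal A}_{(m)}\|$. For fixed matrices $U,V$ of compatible sizes, Gaussian moment calculations give

$$
\mathbb E\|U^\top ZV\|^2=\|U\|^2\|V\|^2,\qquad
\mathbb E\|U^\top(Z^\top Z-qI)V\|^2\le2q\|U\|^2\|V\|^2.
$$

Using (9) and $\|G+E\|^2\le4R_m$, we obtain

$$
\mathbb E[\xi_m^2\mid\mathcal Z_0]\lesssim\xi_0^2+R_m^2\beta_m^2+D_mR_m^2\beta_m^4/\lambda^2. \tag{10}
$$

*Passing to the distance $d$.* Suppose also that $\xi_m\le\lambda/8$ for $1\le m\le k$. Then $\|N_m\|\le1/4$, so $H_m$ is positive definite. The matrix $J_m=H_m^{1/2}Q_m$ has operator norm at most 2, and

$$
J_m^\top J_m+N_m^\top N_m=(I+N_m)^\top(I+N_m).
$$

Thus $\binom{J_m}{N_m}$ and $\binom{I+N_m}{0}$ differ by an orthogonal factor on the left. Multiply both on the right by $\tilde{\mathcal A}_{(m)}$. The triangle inequality shows that $\binom{J_m\tilde{\mathcal A}_{(m)}}0$ and $\binom{\tilde{\mathcal A}_{(m)}}0$ are within $2\xi_m$ after a left rotation.

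The zero rows can be removed, because

$$
\min_{\Omega}\|\Omega U-V\|^2=\|U\|^2+\|V\|^2-2\|UV^\top\|_*
$$

is unchanged by zero padding. Hence $\|(\Omega_mJ_m-I)\tilde{\mathcal A}_{(m)}\|\le2\xi_m$ for some orthogonal $\Omega_m$. Since $\mathcal A^\bullet=\tilde{\mathcal A}\times_{m\le k}J_m$, replacing the factors one at a time gives $d(\mathcal A^\bullet,\mathcal A)\lesssim\sum_{m=0}^k\xi_m$.

Set $\xi_m=0$ for $m\ge1$ when $\xi_0>\lambda/2$. If either smallness assumption fails, then $\sum_{m=0}^k\xi_m\ge\lambda/8$. In all cases, therefore,

$$
d(\mathcal A^\bullet,\mathcal A)\wedge\lambda\lesssim\sum_{m=0}^k\xi_m.
$$

Take second moments and use (10), $R_m^2\le R$ and $\beta_m\le1/\alpha$. ∎

### A.3 Proof of Proposition A.1

Let $e_\circ,e_\bullet,e$ be the distances from $\mathcal A$ to $\mathcal A^\circ,\mathcal A^\bullet,\hat{\mathcal A}$. The selection rule gives

$$
e\le e_\circ+\lambda(\mathcal A^\circ)/2\le\tfrac32e_\circ+\tfrac12\lambda. \tag{11}
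$$

Take $C_1\ge1$ in Lemma A.2. Choose $c_1\le1/28$ so that $\eta\le c_1\lambda^2$ implies $e_\circ\le\lambda/8$, and put $K_0=2C_1/c_1$. Integrating the tail bound shows that $\eta'=(\eta-C_1\Delta)_+$ satisfies $\mathbb E\eta'^2\lesssim a$. In particular, $\mathbb E\eta\lesssim\Delta$.

If $\lambda^2\le K_0\Delta$, then (11) gives $\mathbb Ee^2\lesssim\Delta$. Assume from now on that $\lambda^2>K_0\Delta$.

On $\{\eta>c_1\lambda^2\}$ we have $\eta\le2\eta'$, so (11) gives $e^2\lesssim\eta\lesssim\eta'^2/\lambda^2$. This event contributes $O(a/\lambda^2)=O(R\nu)$.

On $\{\eta\le c_1\lambda^2\}$, (11) gives $e\le\lambda$. Moreover, the correction is accepted whenever $e_\bullet\le\lambda/4$, since then $d(\mathcal A^\bullet,\mathcal A^\circ)\le3\lambda/8\le\lambda(\mathcal A^\circ)/2$. Hence $e\le4(e_\bullet\wedge\lambda)$.

On the same event, Lemma A.2 gives $\alpha^{-2}\lesssim\nu$ and $\alpha_1/\alpha\lesssim1$. Condition on $\mathcal Y$ and apply Lemma A.4:

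$$
\mathbb E[e^2\mid\mathcal Y]\lesssim R\nu+\frac{RD_1}{\lambda^2}+R\nu\sum_{m=2}^k\frac{D_m\nu}{\lambda^2}\lesssim R\nu.
$$

The last step uses $D_m\nu/\lambda^2\le b/\lambda^2+ab/\lambda^4\le2$. Finally, $R\nu\le b+ab/\Delta\le\Delta$, which proves the uniform bound too. ∎

## Appendix B. Proofs of the Upper Bounds

The left side in Theorem 3.2 is at most $8B^2$, so we may assume $P,t\le n$. It suffices to obtain failure probability $O(e^{-t})$ and then increase $t$ by a constant. Each probabilistic estimate below has this failure probability. Put $\delta=\delta_{sto}+\delta_{cor}+t/n$.

### B.1 Standard Empirical Process Bounds

**Covering.** For $N\ge P$, any $N$ polynomials of degree at most $q$ in $P$ variables produce at most $2(2eNq/P)^P$ binary sign vectors [15, Theorem 8.3]. Shorter lists can be padded.

Fix at most $2n$ inputs and partition the parameter space layer by layer, as in [13]. Once the earlier activation signs are fixed, the next layer gives at most $2nW$ polynomials of degree $O(L)$. Comparing the outputs with a grid of spacing $1/n$ in $[-B,B]$ gives $O(n^2)$ more. Since $W,L\le P\le n$, each of the $L+1$ stages multiplies the number of cells by at most $(Cn^3)^P$.

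One network from each cell forms a sup-norm $1/n$-net on these inputs, of log-size $O(PL\log n)$. The same count gives log-size $O(R\log n)$ for

$$
\big\{\mathcal C\mapsto1\wedge\operatorname{tr}(\mathcal C_{(m)}^\top G\mathcal C_{(m)}):G\succeq0\big\}, \tag{12}
$$

because the trace is linear in $R_m^2\le R$ parameters.

**Bounded averages.** By Bernstein's inequality, the average of $N$ independent variables in $[0,\beta]$ is at most twice its expectation plus $C\beta t/N$.

**A uniform converse.** Suppose a class of $[0,\beta]$-valued functions has, on any $2N$ points, a sup-norm $\beta/N$-net of log-size at most $H$. For averages $\bar\ell$ over $N$ independent, identically distributed observations, with probability at least $1-2e^{-t}$,

$$
\mathbb E\ell\le8\bar\ell+8u\quad\text{for all }\ell,\qquad u=5\beta(H+t+1)/N. \tag{13}
$$

Indeed, suppose $\ell$ violates (13). By Chebyshev's inequality, its average $\bar\ell'$ on an independent sample exceeds $\mathbb E\ell/2$ with probability at least $1/2$. Some net element then has $\bar\ell'>4\bar\ell+3u$, and hence

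$$
\bar\ell'-\bar\ell>\tfrac12(\bar\ell'+\bar\ell)+u.
$$

Randomly swap the paired observations. Since $(\ell_i'-\ell_i)^2\le\beta(\ell_i'+\ell_i)$, exponential Markov with parameter $1/\beta$ bounds the probability of this event by $e^{-Nu/\beta}$ for each net element. A union bound proves (13).

### B.2 Proof of Theorem 3.2

**Step 1: shared loadings.** For $m>k$, put $Q_m=\hat O_m^\top O_m$ and

$$
\pi_m(\mathcal C)^2=\|(I-\hat O_m\hat O_m^\top)O_m\mathcal C_{(m)}\|^2
=\operatorname{tr}\big(\mathcal C_{(m)}^\top(I-Q_m^\top Q_m)\mathcal C_{(m)}\big).
$$

Let $\pi=\sum_{m>k}\pi_m$. Condition on the signals and apply Lemma A.3 with $p=D_m$, $q=n_1D/D_m$ and $j=R_m$. Since $\sqrt{qj(pj+t)}\le n_1R_m+D(R_m+t)$,

$$
\frac1{n_1}\sum_{i\le n_1}\pi_m(\mathcal C_i)^2\lesssim\tau^2R_m+\frac{\sigma^2(R_m+t)}n.
$$

We have $1\wedge\tau^2R\le\delta_{cor}$ and $R\le P$. Thus the average of $1\wedge\pi_m^2$ on the first half is $O(\delta)$. Inequality (13), applied to (12), bounds its population mean by $O(\delta)$. Bernstein's inequality then bounds its average on the independent second half. Hence

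$$
\frac1n\sum_{i=1}^n\big(1\wedge\pi(\mathcal C_i)^2\big)\lesssim\delta. \tag{14}
$$

**Step 2: a comparison network.** Condition on all cores, all loadings and the copies $\mathcal X_i^{(0)}$. The estimates $\hat{\mathcal C}_i$ are then independent. For one sample, put

$$
\mathcal C'=\mathcal C\times_{m>k}Q_m,\qquad \tilde{\mathcal C}=\hat{\mathcal C}\times_{m>k}Q_m^\top.
$$

Because $0\preceq Q_m^\top Q_m\preceq I$, we have $\|\mathcal C'\times_{m>k}Q_m^\top-\mathcal C\|\le\pi(\mathcal C)$. Multiplication by the $Q_m^\top$ increases neither $d$ nor the singular values in the free modes. Therefore

$$
d(\tilde{\mathcal C},\mathcal C)\le d(\hat{\mathcal C},\mathcal C')+\pi(\mathcal C),\qquad
\lambda(\mathcal C')\ge\lambda(\mathcal C)-\pi(\mathcal C).
$$

Take $K=12K_0$. Proposition A.1, applied with $\mathcal A=\mathcal C'/(\sqrt3\tau)$, gives the conditional bound

$$
\mathbb E\,d^2(\hat{\mathcal C},\mathcal C')\lesssim\psi(\lambda(\mathcal C))+\pi(\mathcal C)^2. \tag{15}
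$$

To check this, distinguish three cases.

* If $\lambda(\mathcal C)^2\le K\tau^2\Delta$, use the uniform bound.
* If $\lambda(\mathcal C)^2>K\tau^2\Delta$ and $\pi\le\lambda(\mathcal C)/2$, then $\lambda(\mathcal A)^2>K_0\Delta$ and the sharper bound applies.
* In the remaining case $\tau^2\Delta\lesssim\pi^2$, so the uniform bound again suffices.

For $k=0$, the left side of (15) is exactly $3\tau^2R$.

Choose $f^\circ\in\mathcal F$ with $\sup_{\mathcal K}|f^\circ-m^*|^2\le\delta_{apr}+1/n$. The function $f_0(\cdot)=f^\circ(\cdot\times_{m>k}Q_m^\top)$ belongs to $\mathcal F$, since the first-layer weights are free. Use (A4) when $d(\tilde{\mathcal C},\mathcal C)\le1$, and boundedness otherwise, to get

$$
|f_0(\hat{\mathcal C})-m^*(\mathcal C)|^2\lesssim\delta_{apr}+1/n+\big(1\wedge d^2(\tilde{\mathcal C},\mathcal C)\big).
$$

Apply Bernstein's inequality conditionally to these losses, and then to the variables $1\wedge\psi(\lambda(\mathcal C_i))$. With (14) and (15), this yields

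$$
\frac1n\sum_i|f_0(\hat{\mathcal C}_i)-m^*(\mathcal C_i)|^2\lesssim\delta_{apr}+\delta. \tag{16}
$$

**Step 3: in-sample error.** Condition on all cores, loadings, feature noises and auxiliary noises. Write $\langle g,g'\rangle_n=n^{-1}\sum_ig_ig_i'$ and $g_f=(f(\hat{\mathcal C}_i)-m^*(\mathcal C_i))_i$. Approximate minimization gives

$$
\|g_{\hat f}\|_n^2\le\|g_{f_0}\|_n^2+2\langle\varepsilon,g_{\hat f}\rangle_n-2\langle\varepsilon,g_{f_0}\rangle_n+\delta_{opt}.
$$

By (A3), every fixed vector $g$ satisfies

$$
\mathbb P\big\{\langle\varepsilon,g\rangle_n>\|g\|_n^2/8+4v^2u/n\big\}\le e^{-u}. \tag{17}
$$

A union bound over sign vectors gives $n^{-1}\sum_i|\varepsilon_i|\lesssim1$. A union bound over the net from Section B.1 then gives

$$
2\langle\varepsilon,g_{\hat f}\rangle_n\le\tfrac12\|g_{\hat f}\|_n^2+O(\delta).
$$

Apply (17) also to $-g_{f_0}$ and use (16). We obtain $\|g_{\hat f}\|_n^2\lesssim\delta_{opt}+\delta_{apr}+\delta$.

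**Step 4: out-of-sample error.** Given the first half of the sample and its auxiliary noise, the pairs $(\hat{\mathcal C}_i,\mathcal C_i)$ with $i>n_1$ are independent copies of the test pair. Apply (13) to the losses $|f(\hat{\mathcal C})-m^*(\mathcal C)|^2$, with $\beta=4B^2$. The second-half average for $\hat f$ is at most $2\|g_{\hat f}\|_n^2$, so Step 3 completes the proof. ∎

### B.3 Proof of Corollary 3.4

It suffices to replace (15) by

$$
\mathbb E[1\wedge d^2(\hat{\mathcal C},\mathcal C')]\lesssim\tau^2R+(1\wedge\pi^2).
$$

This is immediate if $\pi>\lambda_0/2$. Otherwise $\lambda=\lambda(\mathcal A)$ satisfies $\lambda^2\ge\lambda_0^2/(12\tau^2)$. Lemma A.3 gives, with probability at least $1-2e^{-u}$,

$$
(1-\alpha_m^2)\lambda^2\le C\big(D_mR_m+R_m\sqrt D+u+\sqrt{Du}\big),
$$

where $C$ is absolute. Take $u=c'/\tau^2$, with $c'$ small in terms of $\lambda_0$ and $\bar\sigma$. The hypothesis then gives $\alpha_m\ge1/2$ for every $m\le k$, except with probability $2Me^{-c'/\tau^2}\lesssim\tau^2$.

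The hypothesis also gives $D_m\lesssim\lambda^2$. On the good event, Lemma A.4 therefore bounds $\mathbb E[d^2(\mathcal A^\bullet,\mathcal A)\wedge\lambda^2\mid\mathcal Y]$ by $O(R)$. Multiply by $3\tau^2$ and use $3\tau^2\lambda^2\ge\lambda_0^2/4$. ∎

## Appendix C. Proof of the Lower Bound

Constants now depend on $M$ and $\rho$. We use the following fact [16, Theorem II.13]. For $q\ge p$, all singular values of a standard Gaussian $p\times q$ matrix are within $\sqrt p+u$ of $\sqrt q$, with probability at least $1-2e^{-u^2/2}$.

### C.1 Packing Cores up to Rotation

**Lemma C.1.** Under the rank condition of Theorem 3.3, for every $0<\epsilon\le1/8$ there are cores $\mathcal A_1,\dots,\mathcal A_J$ with $J\ge2$ and $\log J\gtrsim R$ such that

$$
\|\mathcal A_j\|\lesssim1,\qquad \epsilon\lesssim d(\mathcal A_i,\mathcal A_j)\le\|\mathcal A_i-\mathcal A_j\|\lesssim\epsilon\quad(i\ne j).
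$$

For each $m$, all $R_m$ singular values of $(\mathcal A_j)_{(m)}$ have order $R_m^{-1/2}$.

*Proof.* If $r$ is below a sufficiently large constant, take a unit-norm core $\mathcal A$ whose unfoldings have full row rank. Such a core exists because $R_m^2\le R$. The pair $\mathcal A,(1+\epsilon)\mathcal A$ works.

Otherwise $M\ge3$, and $R/r^2\ge r/\rho^2$ is as large as we wish. Let $\mathcal G,\mathcal G',\mathcal H,\mathcal H'$ be independent tensors with independent $N(0,1/R)$ entries. The net bound, applied to the rotations conditionally on $\mathcal G'$, gives

$$
\mathbb E\,d^2(\mathcal G,\mathcal G')=2-2\mathbb E\max_{\Omega}\langle\mathcal G,\mathcal G'\times_{m\le k}\Omega_m\rangle\ge2-Cr/\sqrt R\ge1.
$$

We transfer this separation to small scales. The process $\mathcal G_\phi=\cos\phi\,\mathcal G+\sin\phi\,\mathcal G'$ is stationary. For $\phi=\pi/(2N)$ and an integer $N\ge2$, the triangle inequality in $L_2$ gives $\mathbb E\,d^2(\mathcal G_0,\mathcal G_\phi)\ge N^{-2}$.

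The number $\sec\phi-1$ lies in $[N^{-2},2N^{-2}]$. After decreasing $\epsilon$ by a bounded factor, we may assume it equals $\epsilon^2$. The pair $(\mathcal G+\epsilon\mathcal H,\mathcal G+\epsilon\mathcal H')$ then has the law of $(\mathcal G_0,\mathcal G_\phi)/\sqrt{\cos\phi}$. Its distance $\xi$ therefore satisfies

$$
\mathbb E\xi^2\ge\epsilon^2/2,\qquad \mathbb E[\xi^2\mid\mathcal G]\le2\epsilon^2.
$$

It follows that $\mathbb E[\xi^2\mid\mathcal G]\ge\epsilon^2/4$ with probability at least $1/7$.

Call a tensor *flat* if its norm is at most 2 and all its mode-$m$ singular values lie in $[\tfrac12,2]/\sqrt{R_m}$, for every $m$. A Gaussian tensor as above is flat with probability at least $0.9$. We can thus fix a flat $\mathcal G$ with $\mathbb E[\xi^2\mid\mathcal G]\ge\epsilon^2/4$.

As a function of the standardized entries of $\mathcal H,\mathcal H'$, the distance $\xi$ is $\epsilon\sqrt{2/R}$-Lipschitz. Its variance is at most $2\epsilon^2/R$, so its mean is at least $2\epsilon/5$. Gaussian concentration gives $\mathbb P(\xi\le\epsilon/5)\le e^{-R/100}$.

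Draw $2J$ independent tensors $\mathcal H_j$, where $J=\lceil e^{R/400}\rceil$. With positive probability, the tensors $\mathcal G+\epsilon\mathcal H_j$ are pairwise $\epsilon/5$-separated and at least $J$ of the $\mathcal H_j$ are flat. Retain $J$ such indices. The remaining claims follow from flatness and $\epsilon\le1/8$. ∎

### C.2 From Testing to Prediction

Let $j$ be uniform on $\{1,\dots,J\}$. Suppose that, given $j$, the core lies within $d$-distance $h/4$ of $\mathcal C_j$, where the centers are $h$-separated. Suppose also that every test for $j$ based on $\mathcal X$ errs with probability at least $1/8$. For signs $\chi_j$, define

$$
m^*(\mathcal C)=\sum_j\chi_j\min\big\{1,\ h/4,\ (h/2-d(\mathcal C,\mathcal C_j))_+\big\}.
$$

This function is bounded by 1 and is 1-Lipschitz for $d$. Let $p_j(\mathcal X)$ be the posterior probabilities. Averaged over independent uniform signs, the Bayes risk equals

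$$
(1\wedge h/4)^2\,\mathbb E\Big[1-\sum_jp_j^2\Big]\ge(1\wedge h/4)^2\,\mathbb E[1-\max_jp_j]\gtrsim1\wedge h^2. \tag{18}
$$

Some choice of signs has at least this risk. Independent training data cannot reduce it.

We verify the testing condition through divergences. If $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le(\log J)/20$ for all $j$ and some law $\mathbb P_0$, every test errs with probability at least $1/4$. This follows from Fano's inequality for $J\ge4$ and Pinsker's inequality for $J\le3$. By Lemma C.1, it suffices to bound the divergences by a small multiple of $R$.

### C.3 Proof of Theorem 3.3

Divide $\mathcal X$ by $\sigma$, and divide $\mathcal C$ and $\lambda_0$ by $\tau$. The noise is now standard and the loadings are the frames $O_m$. We construct separated cores on this scale, and apply (18) after multiplying their separation by $\tau$. In each case, $\gamma$ is a sufficiently small constant.

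**Weak cores.** Take $\epsilon=1/8$ and the cores $\theta\mathcal A_j$, with $\theta^2=\gamma\Delta$. Draw $O_1$ and $O_2$ independently and uniformly among frames whenever their modes are free. Fix the other loadings. Let $\mathbb P_0$ be the law of pure noise. For independent copies $\mathcal S,\mathcal S'$ of the signal under hypothesis $j$,

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\log\mathbb E e^{\langle\mathcal S,\mathcal S'\rangle}\lesssim\theta^2. \tag{19}
$$

This already handles $k=0$, where $\Delta=R$.

For $k\ge1$, we use a comparison with Gaussian matrices. Write a standard Gaussian $p\times q$ matrix, $q\le p$, in polar form $G=OS$. The frame $O$ is uniform and independent of $S$, and $\mathbb ES=\mu I$. Since $\mathbb E\operatorname{tr}S^2=pq$ and $\mathbb E\operatorname{tr}S^4=pq(p+q+1)$, Hölder's inequality gives $\mu^2\ge p/3$. By Jensen's inequality,

$$
\mathbb E\Phi(O)\le\mathbb E\Phi(G/\mu)\qquad\text{for convex }\Phi. \tag{20}
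$$

We have $\langle\mathcal S,\mathcal S'\rangle=\theta^2\langle O_1,O_1'F\rangle$, where

$$
F=(\mathcal A_j\times_2O_2^\top O_2')_{(1)}(\mathcal A_j)_{(1)}^\top,\qquad
\|F\|^2\lesssim\frac{\|O_2^\top O_2'\|^2}{R_1R_2}.
$$

Applying (20) to $O_1$ gives

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\log\mathbb E\exp\Big(\frac{C\theta^4}{aR_2}\|O_2^\top O_2'\|^2\Big)\lesssim\frac{\theta^4}{a}. \tag{21}
$$

If $k\ge2$, put $a_2=D_2R_2$ and apply (20) also to $O_2$. When $\theta^4/(aa_2)$ is small, the chi-square moment generating function yields

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le-\frac{R_2^2}{2}\log\Big(1-\frac{C\theta^4}{aa_2}\Big)\lesssim\frac{R\theta^4}{aa_2}. \tag{22}
$$

Set $a_2=0$ if $k=1$. The ordering of the modes implies

$$
\Delta\lesssim\max\{R,\sqrt{aR},\sqrt{aa_2}\}.
$$

According to which term is largest, (19), (21) or (22) bounds the divergence by $C\gamma R$. Thus (18) applies with squared separation of order $\Delta$. Also $\lambda(\theta\mathcal A_j)^2\ge c_0\Delta/r$ for a constant $c_0>0$. This proves the first bound and fixes $c_0$.

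**Nondegenerate cores.** Suppose $\lambda_0^2>c_0\Delta/r$. Take $\theta^2=Cr\lambda_0^2$, with $C$ large enough that the cores of Lemma C.1 satisfy $\lambda(\theta\mathcal A_j)\ge2\lambda_0$. Put

$$
w=a/\theta^2\asymp D_1/\lambda_0^2.
$$

Since $\theta^2\gtrsim\Delta$, both $R/\theta^2$ and $Rw/\theta^2$ are bounded. The choices of $\epsilon$ below are therefore admissible for small $\gamma$.

First fix all loadings and take $\epsilon^2\theta^2=\gamma R$. Then $\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\lesssim\gamma R$, and the squared separation has order $R$. This proves the claim when $w$ is bounded.

For large $w$, take $\epsilon^2\theta^2=\gamma Rw$. Replace the first loading by a matrix $G$ with independent $N(0,1/D_1)$ entries, and fix the others. After projection onto the fixed loadings, which loses no information, the rows of the mode-1 unfolding are independent centered Gaussians with covariance

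$$
\Sigma_j=I+\theta^2(\mathcal A_j)_{(1)}^\top(\mathcal A_j)_{(1)}/D_1.
$$

Since $\Sigma_j\succeq I$,

$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\le\frac{D_1}{2}\|\Sigma_j-\Sigma_1\|^2\lesssim\frac{\theta^4\epsilon^2}{a}=\gamma R.
$$

Every test therefore errs with probability at least $1/4$.

To return to our model, write $G=O_1S$ in polar form. The actual core is $\theta\mathcal A_j\times_1S$. Condition on the event

$$
\|S-I\|_{op}^2\le CR_1/D_1,
$$

which is independent of $j$ and has probability at least $7/8$. The conditioned model satisfies (A1) and (A2), and every test still errs with probability at least $1/8$.

On this event,

$$
\|\theta\mathcal A_j\times_1S-\theta\mathcal A_j\|^2\lesssim R_1^2/w\le R/w,\qquad \|S-I\|_{op}^2\lesssim1/w.
$$

Once $w$ exceeds a sufficiently large constant, the displacement is less than a quarter of the separation, which has order $\sqrt{\gamma Rw}$. The actual core also has $\lambda\ge\lambda_0$. Hence (18) applies with squared separation of order $Rw$. Restoring the factor $\tau^2$ proves the second bound. ∎
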